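# A Polynomial-Time Algorithm for Topic Modeling with Anti-Anchor Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-word algorithms learn a topic model from word co-occurrences. They allow arbitrary correlations between topics and constrain only a few words of the vocabulary. But each of those words must be absent from all topics except one. We show that it is enough for each to be absent from a *single* topic. If a model with $K$ topics has $\mathrm{poly}(K)$ such words, with random probabilities in the other topics, then it can be learned to any accuracy in polynomial time from two-word documents. An adversary may choose every other word and the topic prior. The algorithm inscribes an ellipsoid in the cone of words, using mixing weights that are sums of squares. It also learns a simplex from uniformly random points hidden among adversarial points of the simplex.

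## 1 Introduction

A topic model explains a corpus by $K$ distributions over words, which each document mixes in its own proportions. Fitting one by maximum likelihood is NP-hard, so provable algorithms assume that the data come from a model with some structure.

The best known assumption is *separability*: every topic has an *anchor word* that no other topic uses. Arora, Ge and Moitra [4] showed that separable models can be learned in polynomial time. Arora et al. [5] made the method practical. It needs only co-occurrences, and it has three further strengths: it runs in polynomial time, it allows any nondegenerate topic prior, and it assumes nothing about the words that are not anchors.

Its weakness is the anchors themselves. In the experiments of [5], topics fitted to real text are not separable, and some error remains even with infinite data. Earlier approaches that dispense with anchors give up one of the three strengths. They restrict the prior [1, 7], constrain the whole vocabulary [2, 13], or rely on an optimization problem with no polynomial-time guarantee [15, 17].

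We keep all three. Call a word an *anti-anchor* for a topic if that topic never uses it. Here is the simplest case of our result.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Draw $K^C$ independent vectors in $\mathbb R^K$, each with a zero in one uniformly random coordinate and independent standard exponential entries elsewhere. With probability at least $0.99$ over this draw, the following holds.*

*Let $A$ be any $V\times K$ word-topic matrix whose rows include positive multiples of these vectors, each with sum at least $p$. Let the prior be any distribution whose second-moment matrix has least eigenvalue at least $\gamma$. Then Algorithm 1 learns $A$ to error $\epsilon$, with probability at least $0.9$, from two-word documents. The running time and the number of documents are $\mathrm{poly}(V,K,1/p,1/\gamma,1/\epsilon)$.*

The algorithm is not told which words are random. They may form an inverse-polynomial fraction of the vocabulary and of the probability mass. The other words may be chosen, after the draw, to imitate a different model. Every word may belong to at least $K-1$ topics.

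The paper has three contributions. First, we define a deterministic condition on $A$ that includes separability and survives the addition of arbitrary words. Second, we give a polynomial-time algorithm, stable under noise, for every model that satisfies it. Third, we prove that the condition holds in a broad semi-random model, by constructing a certificate whose degree does not grow with $K$.

The guarantee is theoretical. Theorem 1.1 uses semidefinite programs over polynomials of degree up to twelve, and we do not claim that they are practical.

## 2 Background

There are $V$ words and $K\ge2$ topics. The word-topic matrix $A$ is nonnegative, and each of its columns sums to one. We write $A_i\in\mathbb R^K$ for the row of word $i$. A document draws topic proportions $W$ from a prior $\tau$ and then draws its words independently from $AW$. With $R=\mathbb E[WW^T]$, the first two words of a document have joint distribution
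$$Q=ARA^T .$$
We assume $\lambda_{\min}(R)\ge\gamma$. Recovery is always up to a permutation of the topics. The parameters $p,\gamma,\epsilon$ lie in $(0,1]$ and, like $K$, are given to the algorithm.

**Definition 2.1.** $A$ is *$p$-separable* if, for each $k$, one of its rows equals $te_k$ with $t\ge p$.

Such models can be learned with polynomial time and samples [4, 5]. Our proofs do not use this result.

Some zeros are unavoidable. Let $a$ and $a'$ be distinct topics, and suppose that $a$ uses every word that $a'$ uses. For small $t>0$, the vector $(a-ta')/(1-t)$ is also a distribution. Substituting it for $a$, and adjusting the prior, leaves the law of the documents unchanged. Thus every topic of an identifiable model has anti-anchors.

We write $\circ$ and $/$ for entrywise product and quotient. The norm $\|\cdot\|$ is the Euclidean or operator norm. The unit sphere of $\mathbb R^K$ is $\mathbb S$, and $\operatorname{avg}$ is the uniform average over $\mathbb S$.

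## 3 A Sum-of-Squares Alternative to Separability

Separability says that the rows of $A$ generate the whole nonnegative orthant. The *sufficiently scattered condition* [16, 15] asks for much less. The cone of the rows must contain the unit ball centered at $\mathbf 1$, and its boundary may touch this ball only where the boundary of the orthant does. We ask in addition that the mixing weights which witness the containment be simple functions of the target point.

A function on $\mathbb S$ is a *sum of squares of degree $d$* if it agrees on $\mathbb S$ with a sum of squares of polynomials of degree at most $d/2$. Define
$$\phi_r(t)=1+t+r(t-t^3),$$
and apply $\phi_r$ to vectors coordinatewise.

**Definition 3.1.** Let $d\ge4$ be even. Nonnegative vectors $a_1,a_2,\ldots\in\mathbb R^K$ are *$d$-scattered* if, for each $\kappa\in\{0,1/50\}$, there are sums of squares $w_i$ of degree $d$ such that
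$$\sum_i w_i(u)\,a_i=\phi_\kappa(u)\qquad\text{for all }u\in\mathbb S. \tag{1}$$
A matrix is *$(d,p)$-scattered* if its rows with sum at least $p$ are $d$-scattered.

The case $\kappa=0$ puts the ball inside the cone. The case $\kappa=1/50$ supplies a margin away from the points of contact. Adding vectors, or multiplying them by positive numbers, preserves the condition.

On $\mathbb S$ we have $1+u_k=\frac12\|u+e_k\|^2$ and $1-u_k^2=\sum_{j\ne k}u_j^2$. Hence, for $0\le r\le1/2$,
$$\phi_r(u_k)=(1+u_k)\big[(1-2r)+r(1+u_k)+r(1-u_k^2)\big] \tag{2}$$
is a sum of squares of degree 4. So is $\phi_r(-u_k)=2-\phi_r(u_k)$. In particular, every $p$-separable matrix is $(4,p)$-scattered.

> **Algorithm 1. LearnTopics**
>
> 1. Let $\hat Q$ be the symmetrized empirical distribution of the first two words of a document.
> 2. Let the columns of $U$ be the top $K$ eigenvectors of $\hat Q$.
> 3. Set $y_i=U^T\hat Qe_i$ for each word $i$, and $y_0=\sum_{i\ge1}y_i$.
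> 4. Compute $\hat A$ by FindTopics (Algorithm 2).
> 5. Return $\hat A$ and $\hat R=\hat A^\dagger\hat Q(\hat A^\dagger)^T$.

**Theorem 3.2.** *Let $A$ be $(d,p)$-scattered and let $\lambda_{\min}(R)\ge\gamma$. With probability at least $0.9$, Algorithm 1 recovers $A$ and $R$ to entrywise error $\epsilon$. The running time and the number of two-word documents are $\mathrm{poly}(V,K^d,1/p,1/\gamma,1/\epsilon)$.*

The proof is in Appendix C. Its main ingredient is the guarantee for step 4.

## 4 A Semidefinite Algorithm for Finding the Topics

The points $y_i$ are noisy images of the rows of $A$ under an unknown linear map. We therefore study the following problem. A matrix $A\in[0,1]^{V\times K}$ is $(d,p)$-scattered, and a $K\times K$ matrix $T$ has its singular values in $[\lambda,1]$. We are given points with $\|y_i-TA_i\|\le\delta$. One of two normalizations holds:

- **(a)** we are also given $y_0$ with $\|y_0-T\mathbf 1\|\le\delta$;
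- **(b)** every row of $A$ sums to one, and $p=1$.

Topic modeling uses (a), and learning a simplex uses (b).

The anchor selection of [5] greedily seeks a simplex of large volume whose vertices are words. Here no word need be near a vertex. We seek instead an ellipsoid of large volume whose points are mixtures of words.

Let $N\le(K+1)^d$ be the dimension of the space of polynomial functions on $\mathbb S$ of degree at most $d$. Set
$$\eta=\frac{6NK\delta}{p\lambda},\qquad \zeta=\eta^{1/3}.$$

> **Algorithm 2. FindTopics**
>
> **Phase 1.** Maximize $\log\det E$, to additive error $\eta$, over symmetric $E\succ0$, vectors $c$, and sums of squares $w_1,\ldots,w_V$ of degree $d$, subject to
> $$\sum_i\operatorname{avg}w_i\le\frac{(1+\delta)K}{p},\qquad \operatorname{avg}\Big\|\sum_iw_i(u)y_i-c-Eu\Big\|^2\le\Big(\frac{4K\delta}{p}\Big)^2 .$$
> In case (a), also require $\|c-y_0\|\le2\delta$. Set $v_i=E^{-1}y_i$ for $i\ge1$, and $v_0=E^{-1}c/K$.
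>
> **Phase 2.** Find a linear functional $\tilde{\mathbb E}$ on the polynomial functions of $x\in\mathbb S$ of degree at most $d+2$ such that:
> - $\tilde{\mathbb E}1=1$ and $\|\tilde{\mathbb E}x-v_0\|\le2\zeta$;
> - $\tilde{\mathbb E}w\ge0$ for every sum of squares $w$ of degree $d+2$;
> - $\tilde{\mathbb E}[(\langle v_i,x\rangle+2\zeta)w]\ge0$ for every $i\ge1$ and every sum of squares $w$ of degree $d$.
>
> **Phase 3.** Draw $g\sim N(0,I)$. Let $\hat e_1,\ldots,\hat e_K$ be unit eigenvectors of $\tilde{\mathbb E}[\langle g,x\rangle xx^T]$, signed so that $\langle\hat e_k,v_0\rangle\ge0$. Return $\hat A_{ik}=\langle\hat e_k,v_i\rangle$ and the matrix $\hat T$ with columns $E\hat e_k$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, if $0<\delta\le(\epsilon p\lambda/K^d)^C$, then FindTopics recovers $A$ and $T$ to entrywise error $\epsilon$ with probability at least $0.99$. It runs in time $\mathrm{poly}(V,K^d,\log(1/\delta))$.*

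The analysis uses two lemmas, proved in Appendix A under the hypothesis of the theorem. The first says that Phase 1 undoes $T$ up to a rotation. Scatteredness makes the true ball feasible, and nonnegativity prevents extra words from supporting a larger ellipsoid.

**Lemma 4.2.** *There is an orthogonal matrix $P$ such that $\|Pv_i-A_i\|\le\zeta$ for all $i\ge1$, $\|Pv_0-\mathbf 1/K\|\le\zeta$, and $\|T^{-1}E-P\|\le\zeta$.*

Phase 2 finds the rotation. Its intended solution is the uniform distribution on the $K$ facet normals of the rotated orthant. The margin in Definition 3.1 forces every solution to have almost the same third moments as this one.

**Lemma 4.3.** *The program in Phase 2 is feasible, and every solution satisfies*
$$\Big\|\tilde{\mathbb E}(Px)^{\otimes3}-\frac1K\sum_ke_k^{\otimes3}\Big\|_F=O\big(\sqrt{K\zeta/p}\big).$$

**Related work.** Huang, Fu and Sidiropoulos [15] proved that sufficiently scattered topics are identifiable from $Q$, through a nonconvex determinant criterion. Barbarino, Gillis and Saha [9] proved that the exact minimum-volume solution is stable under noise. Neither paper gives a polynomial-time guarantee.

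The use of a largest inscribed ellipsoid is due to Lin et al. [17]. Their method lists the facets of the hull of the data, of which there can be exponentially many. Polynomial mixing weights are known in robust optimization as decision rules [10], and Zhen and den Hertog [22] used such rules to approximate inscribed ellipsoids. We prove that rules of constant degree are exact on semi-random inputs. Phases 2 and 3 follow the sum-of-squares approach to tensor decomposition [8, 19].

Ge and Zou [13] gave a polynomial-time algorithm that goes beyond anchors by finding faces filled with words. Their analysis of random words uses $(4s)^s$ words for a face with $s$ topics, and the algorithm needs a general-position condition on all the words. We allow $s=K-1$ and arbitrary other words.

Methods based on sparsity or independence [2, 3, 20] impose conditions on all the rows. Our adversary is a monotone one, in the tradition of [11, 12]. Awasthi and Vijayaraghavan [6] studied semi-random dictionary learning, but there the adversary's samples must still be sparse and have random values. We know of no earlier polynomial-time algorithm for the setting of Theorem 1.1, even when $Q$ is given exactly.

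## 5 Semi-Random Vocabularies

### 5.1 The model

Start with nonnegative *base rows* $B_1,\ldots,B_L\in\mathbb R^K$. Perturb them independently, setting
$$X_i=B_i\circ\xi_i\circ\mu_i .$$

The *multipliers* $\xi_{ik}$ are independent draws from a fixed law $\nu$ on $[0,\infty)$. We require that $\nu$ have mean one, a finite fourth moment, and positive mass on both $[0,1/4]$ and $[3,\infty)$. Every gamma or log-normal law of mean one qualifies, however small its fixed positive variance.

The *mask* $\mu_i\in\{0,1\}^K$ is independent of $\xi_i$. It is drawn from any exchangeable law, and we put
$$q=\Pr[\mu_{i1}=0,\ \mu_{i2}=1]>0 .$$
For example, it may keep a uniformly random set of topics of any fixed size between $1$ and $K-1$. Then $q\ge1/K$, and the two extremes are anchors and anti-anchors.

**Definition 5.1.** The base rows are *$m$-balanced* if, whenever at most $m$ of them are removed, some nonnegative combination of the rest is within $\ell_1$ distance $1/12$ of $\mathbf 1$.

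For instance, it suffices to have $m+1$ disjoint groups of words, each of which can be weighted to give all topics equal mass.

**Theorem 5.2.** *There are constants $d$ and $C$, depending only on $\nu$, with the following property. Suppose the base rows are $m$-balanced with $m\ge K^C\log(L+1)/q$. Then, with probability at least $0.99$, the vectors $X_1/s,\ldots,X_L/s$ are $d$-scattered for every $s$ with $\|s-\mathbf 1\|_1\le1/12$. For exponential multipliers one can take $d=10$.*

Theorem 1.1 follows from Theorems 3.2 and 5.2, with $B_i=s=\mathbf 1$, $m=L-1$ and $q=1/K$.

The proof is in Appendix B. The obvious way to move the mean of a product distribution is to reweight each coordinate separately, but this gives degree at least $K$. Instead, we choose one coordinate $k$ with probability $u_k^2$ and control it using the anti-anchors of topic $k$. All other coordinates can then be kept a constant distance from zero, and one polynomial of constant degree moves them together. This gives (1) in expectation. A separation argument then shows that polynomially many samples satisfy (1) exactly, so the number of random words does not depend on $\epsilon$.

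### 5.2 Two consequences

The first consequence is a smoothed analysis. It needs no assumption on the rank or the zero pattern of the starting matrix.

**Corollary 5.3.** *Let $B$ be any word-topic matrix with entries at most $q/(K^{C'}\log V)$, where $C'$ depends only on $\nu$. Perturb every row and renormalize the columns. With probability at least $0.98$, the result is $(d,p)$-scattered, where $p$ is any lower bound on its nonzero row sums.*

The second requires no exact zeros. Anderson, Goyal and Rademacher [3] learn a simplex when all the points are uniform. We need only that some of them are.

**Corollary 5.4.** *Fix $a>0$. Let a simplex have as vertices the columns of a $K\times K$ matrix with singular values in $[\lambda,1]$. Draw $\mathrm{poly}(K,1/\lambda,1/\epsilon)$ points with symmetric Dirichlet$(a)$ barycentric coordinates; $a=1$ is the uniform case. Let an adversary add arbitrary points of the simplex and reorder the list. With probability at least $0.9$, FindTopics finds the vertices to error $\epsilon$, in time polynomial in the length of the list.*

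Both corollaries are proved in Appendix C.

### 5.3 Effect of balance

The balance condition cannot simply be dropped. Let $K$ be even and large, and let $h\in\{\pm1\}^K$ sum to zero. Use exponential multipliers and masks with one zero. Let the rows of $X$ be $L=\mathrm{poly}(K)$ perturbations of $2\cdot\mathbf 1+h$. Let the rows of $X'$ be $L$ perturbations of $2\cdot\mathbf 1-h$. With probability $1-2Le^{-\Omega(K)}$ we have $Xh>0$ and $X'h<0$.

Put $S=I+h\mathbf 1^T/(2K)$, so that $S^{-1}=I-h\mathbf 1^T/(2K)$. Then
$$Z=\begin{pmatrix}X\\X'S^{-1}\end{pmatrix}\qquad\text{and}\qquad Z'=ZS=\begin{pmatrix}XS\\X'\end{pmatrix}$$
are both nonnegative. The zeros of $Z$ lie in the upper block, and those of $Z'$ lie in the lower block. So their normalized columns are different sets of topics, each with $L$ random anti-anchors.

Draw $x$ uniformly from a small ball around $\mathbf 1$. Both $x$ and $Sx$ are positive, and $Z'x=Z(Sx)$. Documents with word distribution proportional to $Z'x$ therefore come from both models, with nonsingular $R$ in each. Thus an imbalance of a factor of three in the base rows can destroy identifiability.

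## 6 Conclusions

The guarantees associated with anchor words do not require any word to be specific to a topic. Polynomially many balanced, randomly perturbed words suffice, even if each is missing from only one topic. The prior and the remaining vocabulary are still arbitrary. The main open problem is to obtain this guarantee with a fast algorithm, as [5] did for the separable case.

## Appendix A. Proof for FindTopics

By the hypothesis on $\delta$, we may assume that $\eta$ is smaller than any fixed power of $\epsilon p/K$.

We use one standard fact. If $f_1,\ldots,f_N$ is an orthonormal basis of the polynomial functions of degree at most $d$, then $\sum_jf_j^2$ is rotation invariant and so equals $N$. By Cauchy–Schwarz, every such function $f$, and every sum of squares $w$ of degree $d$, satisfy
$$\sup f^2\le N\operatorname{avg}f^2,\qquad \sup w\le N\operatorname{avg}w. \tag{3}$$

**Proof of Lemma 4.2.** Let $w_i$ satisfy (1) with $\kappa=0$, and set $w_i=0$ for rows with sum less than $p$. Summing the coordinates of (1) gives
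$$p\sum_iw_i(u)\le K+\sum_ku_k. \tag{4}$$
So the total weight is at most $2K/p$ everywhere and at most $K/p$ on average.

Write the polar decomposition $T=E_0P_0$, with $E_0\succ0$ and $P_0$ orthogonal. The weights $w_i(P_0^Tu)$, together with $c=T\mathbf 1$ and $E=E_0$, have residual at most $2K\delta/p$ at every $u$. Hence they are feasible.

Now consider the solution returned by Phase 1. Put $F=T^{-1}E$ and $z=T^{-1}c$. The feasible point just constructed shows that $|\det F|\ge e^{-\eta}$. By (3), for every $u\in\mathbb S$,
$$\Big\|\sum_iw_i(u)A_i-z-Fu\Big\|\le\frac1\lambda\Big(\frac{4\sqrt NK\delta}{p}+\frac{2NK\delta}{p}\Big)\le\eta. \tag{5}$$
The vector $\sum_iw_i(u)A_i$ is nonnegative. So row $k$ of $F$ has norm at most $z'_k:=z_k+\eta$.

We also have $\sum_kz'_k\le K+3K\eta$. In case (a), this holds because $\|z-\mathbf 1\|\le3\delta/\lambda\le\eta$. In case (b), average (5) over $u$, sum the coordinates, and use the constraint on the total weight.

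Hadamard's inequality gives $\sum_k\log z'_k\ge-\eta$. Hence
$$\sum_k(z'_k-1-\log z'_k)\le4K\eta .$$
Each term is nonnegative and small, so $\|z'-\mathbf 1\|^2=O(K\eta)$. It follows that
$$\|F\|_F^2\le\|z'\|^2=K+2\sum_k(z'_k-1)+\|z'-\mathbf 1\|^2\le K+O(K\eta).$$
The singular values $s_k$ of $F$ therefore satisfy $\sum_k(s_k^2-1-\log s_k^2)=O(K\eta)$. So $\|F-P\|=O(\sqrt{K\eta})$ for some orthogonal $P$.

Finally, $v_i=F^{-1}T^{-1}y_i$ and $v_0=F^{-1}z/K$. We have $\|T^{-1}y_i-A_i\|\le\eta$ and $\|A_i\|\le\sqrt K$. All three errors in the lemma are thus $O(K\sqrt\eta)$, which is at most $\zeta$. ∎

Phases 2 and 3 commute with rotations. We analyze them in coordinates where $P=I$.

**Proof of Lemma 4.3.** By Lemma 4.2, the uniform distribution on $e_1,\ldots,e_K$ is feasible.

Let $\tilde{\mathbb E}$ be any solution. Since $\|A_i-v_i\|\le\zeta$, the function $\zeta+\langle A_i-v_i,x\rangle$ is a sum of squares of degree 2 on $\mathbb S$. Therefore
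$$\tilde{\mathbb E}\big[(\langle A_i,x\rangle+3\zeta)\,w\big]\ge0 \tag{6}$$
for every sum of squares $w$ of degree $d$.

Let $w_i$ now satisfy (1) with $\kappa=1/50$. By (1) and (2),
$$p\sum_i\tilde{\mathbb E}\,w_i(-x)\le\sum_k\tilde{\mathbb E}\,\phi_\kappa(-x_k)\le2K .$$
Apply (6) with $w=w_i(-x)$ and sum over $i$. We get
$$-\frac{6K\zeta}p\le\tilde{\mathbb E}\sum_kx_k\phi_\kappa(-x_k)=\tilde{\mathbb E}\Big[\sum_kx_k-1-\kappa\Big(1-\sum_kx_k^4\Big)\Big].$$
We know that $\|\tilde{\mathbb E}x-\mathbf 1/K\|\le3\zeta$. On $\mathbb S$ we also have $1-\sum_kx_k^4=\sum_{j\ne k}x_j^2x_k^2$. Hence
$$D:=\sum_{j\ne k}\tilde{\mathbb E}\,x_j^2x_k^2\le450K\zeta/p .$$

Cauchy–Schwarz for $\tilde{\mathbb E}$ gives $\sum_l(\tilde{\mathbb E}\,x_jx_kx_l)^2\le\tilde{\mathbb E}\,x_j^2x_k^2$. So the entries of $\tilde{\mathbb E}x^{\otimes3}$ whose indices are not all equal have squared sum at most $3D$. For the remaining entries,
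$$\big|\tilde{\mathbb E}x_k-\tilde{\mathbb E}x_k^3\big|=\Big|\sum_{j\ne k}\tilde{\mathbb E}\,(x_kx_j)x_j\Big|\le\Big(\sum_{j\ne k}\tilde{\mathbb E}\,x_k^2x_j^2\Big)^{1/2}.$$
The total Frobenius error is at most $2\sqrt D+3\zeta$. ∎

**Proof of Theorem 4.1.** With probability at least $0.99$, we have $\|g\|\le20\sqrt K$ and $|g_j-g_k|\ge1/(200K^2)$ for all $j\ne k$. By Lemma 4.3,
$$\big\|K\,\tilde{\mathbb E}[\langle g,x\rangle xx^T]-\operatorname{diag}(g)\big\|=O\big(K^2\sqrt{\zeta/p}\big).$$
By the Davis–Kahan theorem, the eigenvectors are within $O(K^4\sqrt{\zeta/p})$ of $\pm e_1,\ldots,\pm e_K$. The signs are chosen correctly, since $\langle e_k,v_0\rangle\ge1/K-\zeta$. The three bounds of Lemma 4.2 now give the stated accuracy for $\hat A$ and $\hat T$.

For the running time, represent sums of squares by Gram matrices and $\tilde{\mathbb E}$ by its moments. Both programs are then convex programs with semidefinite constraints, of size $\mathrm{poly}(V,K^d)$. Their feasible sets are bounded, by the weight constraint and by the equation of the sphere respectively.

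Each feasible set also contains a ball whose inverse radius has polynomially many bits. In Phase 1, add a small multiple of the identity to the Gram matrices of the feasible point above. In Phase 2, spread the mass at each $e_k$ over a cap of radius $\zeta/(4\sqrt K)$. The ellipsoid method therefore applies. ∎

## Appendix B. Proof for Semi-Random Vocabularies

Constants in this appendix depend only on $\nu$. Fix $\kappa\in\{0,1/50\}$ and put
$$r=\tfrac25(1+\kappa)<\tfrac12,\qquad \sigma=\tfrac23(1+\kappa)\le0.68,\qquad f(t)=(1+\kappa)t-rt^3 .$$
Define vectors $b_k^+(u)$ and $b_k^-(u)$ as follows. Both have $j$-th coordinate $1+f(u_j)$ for $j\ne k$. The $k$-th coordinate is $2$ for $b_k^+$ and $0$ for $b_k^-$.

**Lemma B.1.** *For $u\in\mathbb S$,*
$$\phi_\kappa(u)=\frac12\sum_ku_k^2\,\big[\phi_r(u_k)\,b_k^+(u)+\phi_r(-u_k)\,b_k^-(u)\big].$$
*The scalar coefficients are sums of squares of degree 6.*

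**Proof.** Recall that $\phi_r(t)+\phi_r(-t)=2$. With $t=u_j$, coordinate $j$ of the right side is
$$t^2\phi_r(t)+(1-t^2)(1+f(t))=1+t+\kappa t(1-t^2).$$
The second claim follows from (2). ∎

It remains to represent the maps $b_k^\pm$. We begin with random signs. For $\chi\in\{\pm1\}^K$ and $t=\langle u,\chi\rangle$, define
$$\omega(u,\chi)=\frac1{20}\Big[(1+t)^2(2+t)^2+2\sum_ju_j^4\Big].$$
This is a sum of squares of degree 4 in $u$.

**Lemma B.2.** *For uniform $\chi$ and $u\in\mathbb S$, we have $\mathbb E\,\omega=1$ and $\sigma\,\mathbb E[\omega\chi_j]=f(u_j)$.*

**Proof.** Expand $(1+t)^2(2+t)^2=4+12t+13t^2+6t^3+t^4$. Terms of odd degree in $\chi$ have mean zero, and
$$\mathbb Et^2=1,\qquad \mathbb Et^4=3-2\sum_ju_j^4,\qquad \mathbb E[t\chi_j]=u_j,\qquad \mathbb E[t^3\chi_j]=3u_j-2u_j^3 .$$
So $\mathbb E\omega=1$ and $\mathbb E[\omega\chi_j]=\frac32u_j-\frac35u_j^3$. ∎

Next we couple random signs to a multiplier.

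**Lemma B.3.** *For some constant $n$, a variable $\xi\sim\nu$ can be coupled with independent uniform signs $\chi^1,\ldots,\chi^n$ so that*
$$\mathbb E[\xi\mid\chi^1,\ldots,\chi^n]=1+\sigma\bar\chi,\qquad\text{where } \bar\chi=\frac1n\sum_l\chi^l .$$
*For the exponential law one can take $n=1$.*

**Proof.** Let $Y=1+\sigma\bar\chi$, so that $\mathbb EY=\mathbb E\xi$. Strassen's theorem [21] gives a coupling with $\mathbb E[\xi\mid Y]=Y$ provided that $\mathbb E(Y-t)_+\le\mathbb E(\xi-t)_+$ for all $t$. Drawing $\xi$ from its conditional law given $Y$ then proves the lemma.

For $t\ge1$, the left side is at most $n^{-1/2}$, and it vanishes unless $t\le1.68$. In that range the right side is at least $\Pr[\xi\ge3]$.

For $t\le1$, the condition is equivalent to $\mathbb E(t-Y)_+\le\mathbb E(t-\xi)_+$. The left side is at most $n^{-1/2}$, and it vanishes unless $t\ge0.32$. In that range the right side is at least $0.07\Pr[\xi\le1/4]$. So a large constant $n$ suffices.

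For the exponential law, the sign of $\xi-\log2$ is uniform and gives conditional means $1\pm\log2$. Since $\log2>\sigma$, flipping this sign with a suitable probability gives $1\pm\sigma$. ∎

Let $\mathcal P$ be the space of polynomial maps $\mathbb S\to\mathbb R^K$ of degree at most $4n$. Its dimension is $N'=K^{O(1)}$. Let $\mathcal R=\{\mathbf 1\pm e_j/5:j\in[K]\}$.

**Lemma B.4.** *Fix $b\in\{b_k^+,b_k^-\}$ and $\rho\in\mathcal R$. There is a random sum of squares $w$ of degree $4n$, jointly distributed with a multiplier vector $\xi$ and a mask $\mu$, with the following property. For every linear functional $\theta$ on $\mathcal P$,*
$$\theta(\rho\circ b)>0\quad\Longrightarrow\quad\Pr\big[\theta(w\cdot\xi\circ\mu)>0\big]\ge\pi:=q/K^{C_1}.$$

**Proof.** *Construction.* For $t\in[1/4,3]$, choose a function $h_t\ge0$ with $\int h_t\,d\nu=1$ and $\int x\,h_t(x)\,d\nu(x)=t$. A mixture of the normalized indicators of $[0,1/4]$ and $[3,\infty)$ does this.

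Let $S$ consist of $k$ and the coordinate at which $\rho$ differs from $1$. Attach signs $\chi_j^1,\ldots,\chi_j^n$ to each coordinate $j$, independently across coordinates and independently of $\mu$. For $j\notin S$, couple them with $\xi_j$ by Lemma B.3. For $j\in S$, make them independent of $\xi_j$.

Set $t_k=2\rho_k$, and set $t_j=\rho_j(1+\sigma\bar\chi_j)$ for $j\in S\setminus\{k\}$. These numbers lie in $[1/4,3]$. Define
$$w_0(u)=\prod_{j\in S}h_{t_j}(\xi_j)\prod_{l=1}^n\omega(u,\chi^l).$$
Given all the signs, the $\xi_j$ are independent. The conditional mean of $\xi_j$ times the first product is $2\rho_k$ if $j=k$, and $\rho_j(1+\sigma\bar\chi_j)$ otherwise. Lemma B.2 therefore gives
$$\mathbb E[w_0(u)\,\xi]=\rho\circ b_k^+(u).$$

If $b=b_k^+$, take $w=w_0$ and $J=[K]$. If $b=b_k^-$, take $w=(1-\mu_k)w_0$ and $J=[K]\setminus\{k\}$. Put $G_j=\theta(w_0\,\xi_je_j)$ and $G=\sum_{j\in J}G_j$. In both cases $\mathbb EG=\theta(\rho\circ b)>0$.

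*The multipliers.* The variable $G$ is a linear combination of products over at most $4n+3$ coordinates. Each factor is a function of $(\xi_j,\chi_j^1,\ldots,\chi_j^n)$ from a fixed finite-dimensional space. That space is spanned by the products of a function of the signs, one of $1$ and $\xi_j$, and one of $1$ and the two indicators above.

In each coordinate, choose an orthonormal basis of this space that contains the constant function. Its elements have $L^4$ norm $O(1)$. Thus $G$ lies in the span of $K^{O(1)}$ orthonormal products, each with $L^4$ norm $O(1)$. It follows that $\|G\|_4\le K^{O(1)}\|G\|_2$.

Since $\mathbb EG>0$, Hölder's inequality gives
$$\|G\|_2\sqrt{\Pr[G>0]}\ \ge\ \mathbb EG_+\ \ge\ \tfrac12\|G\|_1\ \ge\ \frac{\|G\|_2^3}{2\|G\|_4^2}.$$
Hence $\Pr[G>0]\ge K^{-O(1)}$.

*The mask.* Condition on multipliers and signs for which $G>0$. Let $\mathcal E$ be the event that $\mu$ is nonzero on $J$ and zero outside $J$. It has probability at least $q$ and is invariant under permutations of $J$. On $\mathcal E$,
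$$\theta(w\cdot\xi\circ\mu)=\sum_{j\in J}\mu_jG_j .$$
The sum of this quantity over the cyclic shifts of $\mu$ within $J$ is $\|\mu\|_1G>0$. So at least one shift makes it positive. By exchangeability, it is positive with conditional probability at least $q/K$. ∎

The last step combines a random cubature argument, in the spirit of [14], with sample compression [18].

**Proof of Theorem 5.2.** Fix $\kappa$, a map $b=b_k^\pm$, and a vector $s=\mathbf 1\pm e_j/12$. For each word $i$ and each $\rho\in\mathcal R$, draw a weight $w_{i,\rho}$ given $(\xi_i,\mu_i)$ as in Lemma B.4. Do this independently for different words. Put $\Phi_{i,\rho}=w_{i,\rho}X_i\in\mathcal P$. We bound the probability that $s\circ b$ lies outside the cone generated by the $\Phi_{i,\rho}$.

Give $\mathcal P$ an inner product. For a set $I$ of words, let $\theta_I$ be $s\circ b$ minus its projection onto $\operatorname{cone}\{\Phi_{i,\rho}:i\in I,\ \rho\in\mathcal R\}$. We view $\theta_I$ as a linear functional.

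By Carathéodory's theorem, the projection onto the full cone uses a set $I$ of at most $N'$ words. If $s\circ b$ is outside the full cone, this set satisfies
$$\theta_I(s\circ b)>0,\qquad \theta_I(\Phi_{i,\rho})\le0\quad\text{for all }i,\rho. \tag{7}$$

Fix $I$ and condition on all the randomness of its words. This fixes $\theta=\theta_I$. Suppose $\theta(s\circ b)>0$. Call a word $i$ *active* if $\theta(B_i\circ\rho\circ b)>0$ for some $\rho\in\mathcal R$.

We claim that more than $m$ words are active. Otherwise, balance gives a nonnegative combination $v=\sum_ia_iB_i$ of inactive words with $\|v-\mathbf 1\|_1\le1/12$. Then
$$\|s/v-\mathbf 1\|_1\le\frac{1/6}{11/12}<\frac15,$$
so $s/v$ is a convex combination of elements of $\mathcal R$. This gives the contradiction
$$\theta(s\circ b)=\sum_ia_i\,\theta\big(B_i\circ(s/v)\circ b\big)\le0 .$$

At least $m-N'$ active words lie outside $I$, and they are independent of the conditioning. Apply Lemma B.4 to the functional $\theta(B_i\circ\cdot)$. Each of these words violates (7) with probability at least $\pi$. A union bound over $I$ shows that $s\circ b$ is outside the cone with probability at most
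$$(L+1)^{N'}e^{-\pi(m-N')}.$$
For a large enough constant $C$, this is at most $1/(800K^2)$.

There are $8K^2$ choices of $(\kappa,b,s)$. With probability at least $0.99$, each resulting map $s\circ b$ is a combination of the $X_i$ whose weights are sums of squares of degree $4n$. By convexity, the same then holds for every $s$ with $\|s-\mathbf 1\|_1\le1/12$.

Lemma B.1 now represents $s\circ\phi_\kappa(u)$ with weights of degree $d=4n+6$. Dividing by $s$ gives (1). For exponential multipliers, $n=1$ and $d=10$. ∎

## Appendix C. Proofs of the Learning Guarantees

**Proof of Theorem 3.2.** We first bound the conditioning of $A$. For a unit vector $x$, equation (1) with $\kappa=0$ gives
$$\sum_i\big(w_i(x)-w_i(-x)\big)\langle A_i,x\rangle=2 .$$
By (4), $\sum_i(w_i(x)+w_i(-x))\le2K/p$. So $\|Ax\|_\infty\ge p/K$. Hence $\sigma_K(A)\ge p/K$ and $\lambda_K(Q)\ge\gamma p^2/K^2$.

Suppose we have $M$ documents. Both $\hat Q$ and $\hat Q\mathbf 1$ are averages of $M$ independent unbiased terms of Frobenius norm at most one. If $M\ge100/\delta^2$, then with probability at least $0.98$,
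$$\|\hat Q-Q\|_F\le\delta\qquad\text{and}\qquad\|\hat Q\mathbf 1-Q\mathbf 1\|\le\delta .$$

Put $T=U^TAR$. Then $TA_i=U^TQe_i$ and $T\mathbf 1=U^TQ\mathbf 1$, so the points $y_i$ are an instance of case (a). The entries of $AR$ are nonnegative and sum to one, so $\|T\|\le1$. Also $AT^T=QU$ and $\|A\|\le\sqrt K$. For small $\delta$, it follows that
$$\sigma_K(T)\ge\frac{\lambda_K(Q)-2\delta}{\sqrt K}\ge\lambda:=\frac{\gamma p^2}{2K^{5/2}} .$$

Theorem 4.1 now recovers $A$ to any entrywise accuracy $\epsilon'$, with $1/\delta=\mathrm{poly}(K^d,1/p,1/\gamma,1/\epsilon')$. Finally, $R=A^\dagger Q(A^\dagger)^T$ and $\|A^\dagger\|\le K/p$. Taking $\epsilon'=\epsilon/\mathrm{poly}(V,K,1/p)$ gives the claim for $\hat R$. ∎

**Proof of Corollary 5.3.** Let $\beta$ be the largest entry of $B$. The rows of $B$ sum to $\mathbf 1$, and removing $m$ of them changes this sum by at most $mK\beta$ in $\ell_1$. For large $C'$, the rows are therefore as balanced as Theorem 5.2 requires.

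Let $\bar\mu=\mathbb E\mu_{11}\ge q$, and put $s=\sum_iX_i/\bar\mu$. Each $s_k$ has mean one and variance $O(\beta/q)$. So $\|s-\mathbf 1\|_1\le1/12$ with probability at least $0.99$. The normalized rows are $X_i/(\bar\mu s)$, and Theorem 5.2 applies. ∎

**Proof of Corollary 5.4.** Let $\nu$ be the gamma law with shape $a$ and mean one. Take $d$ from Theorem 5.2, and take $\delta$ from Theorem 4.1 with $p=1$.

Assign each random point an independent uniform index $k$. Its $k$-th barycentric coordinate is at most $\delta/2$ with probability $\Omega_a(\delta^a)$. When this happens, set that coordinate to zero and renormalize, for the analysis only. The point moves by at most $\delta$.

In a Dirichlet vector, each coordinate is independent of the normalized vector of the others, which is again Dirichlet. So the modified points are independent, and their coordinates have the law of $\xi\circ\mu/\|\xi\circ\mu\|_1$, where $\mu$ has one uniformly random zero.

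With $\mathrm{poly}(K)\,\delta^{-a}$ random points, enough are modified, with probability at least $0.99$, to apply Theorem 5.2 with $B_i=\mathbf 1$. The modified matrix of barycentric coordinates is then $(d,1)$-scattered with probability at least $0.99$, whatever the adversary adds. The actual input is a $\delta$-perturbation of the modified points, so case (b) of Theorem 4.1 recovers the vertices. ∎
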